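# Diffusion Models Are Universal for the ELBO with Noise Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kingma and Gao (2023) showed that a diffusion model trained with a monotonic weighting maximizes the evidence lower bound (ELBO) of noise-augmented data. Any likelihood-based model can be trained towards that objective, and they asked whether diffusion models are better or worse at it than other model types. We answer this question at the level of polynomial-time computation.

Fix a strictly monotonic weighting, such as the sigmoid or flow matching weighting. We show that *any* likelihood-based model within $\varepsilon$ nats per dimension of the optimum can be converted into a diffusion model within $O(\sqrt{\varepsilon+(\log d)/d})$ nats per dimension. The conversion uses polynomially many evaluations of the model's likelihood. It assumes only that the data are bounded. The given model need not be smooth, and its density may be wrong by a factor exponential in the dimension $d$.

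Assuming one-way functions, we also show that the square root is optimal, that conversion is impossible if the weighting is constant on any interval, and that autoregressive models are not universal in this sense, whatever order they generate in.

## 1 Introduction

Diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020) are trained to remove noise, while autoregressive models, normalizing flows and variational autoencoders (VAEs) are trained to assign high likelihood to data. Because their objectives differ, these families are usually compared through sample quality metrics.

Kingma and Gao (2023) put them on a common scale. They proved that a diffusion loss with monotonic weighting is the negative ELBO of data perturbed by Gaussian noise of a random level. They closed by proposing to train other models, such as autoregressive transformers, towards this same objective, in order to learn which model type is better.

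With unlimited computation every family reaches the optimum, so the question is about computation. There are reasons to expect diffusion models to lose. Some easily sampled distributions are believed to be hard to denoise (Ghio et al., 2023; Montanari and Vu, 2025). Moreover, a good likelihood does not seem to yield a good denoiser. Multiplying a density by a bounded, rapidly oscillating factor costs $O(1)$ nats and makes its gradient arbitrary. A realistic model loses $\varepsilon d$ nats, which is far too much to repair by importance sampling.

We show that under noise augmentation a good likelihood nevertheless always yields a good denoiser. Whenever some efficient likelihood-based model is asymptotically optimal in nats per dimension, so is an efficient diffusion model. We call this property *universality*.

The sections are as follows:

- Sections 2 and 3 define the model families and their common objective.
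- Section 4 proves the main result, a conversion of any likelihood-based model into a diffusion model.
- Section 5 shows that the rate of the conversion is optimal, that it needs a weighting with no flat part, and that no conversion into autoregressive models exists.

### 1.1 Related work

Li and Kluger (2022) trained autoregressive models on noise-augmented data and used the gradient of the log-likelihood as a score. Chewi et al. (2025) reduced density estimation to score estimation. Our reduction goes in the opposite direction. Wibisono et al. (2024) bound score error by Hellinger distance when the estimate is itself a Gaussian convolution. Our models have no such structure, and can be almost singular with respect to the noisy data.

Ghio et al. (2023) compared diffusion and autoregressive sampling on particular spin glass models. Montanari and Vu (2025) derived failures of diffusion sampling from information-computation gaps. Chen and Wang (2026) separated masked from Gaussian diffusion by the number of oracle queries needed for sampling. Arnon et al. (2026) and Mazor et al. (2026) study computational limits of autoregressive models of discrete sequences. These works do not compare the values attainable for the noise-augmented objective.

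Several of our tools are known. Entropy dissipation is used to analyze chains that have not mixed by Balasubramanian et al. (2022) and Liu et al. (2024). Benton et al. (2024) telescope the optimal denoising error over noise levels, as we do. Section 5 combines standard constructions from cryptography and coding, credited in Appendix B. The main new ingredients are Lemma 1 and the recursion built on it.

## 2 Model

The data $\mathbf x\sim q$ lie in $\mathbb R^d$ and satisfy $\|\mathbf x\|^2\le d$, as images scaled to $[-1,1]$ do. We write $C$ for absolute constants.

### 2.1 Forward process

We index noise levels by the signal-to-noise ratio $s=e^\lambda\in[s_0,S]$, where $s_0\ge0$. Multiplying the usual noisy variable $\alpha_\lambda\mathbf x+\sigma_\lambda\boldsymbol\epsilon$ by $\alpha_\lambda/\sigma_\lambda^2$ gives
$$\mathbf y_s=s\mathbf x+\mathbf B_s,$$
with $\mathbf B$ an independent Brownian motion (Montanari, 2023). Let $q_s$ be the density of $\mathbf y_s$, let $\gamma_s=\mathcal N(0,s\mathbf I)$, and let $\mathbf x^*_s=\mathbb E[\mathbf x\mid\mathbf y_s]$.

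Given $\mathbf y_s$, the path $(\mathbf y_r)_{r\le s}$ is a Brownian bridge independent of $\mathbf x$. Hence $\mathbf x_s^*$ is a martingale.

We use two classical identities (Guo et al., 2005; Verdú, 2010). If $q'$ is another bounded prior and $\mathbf x'_r$ is its posterior mean evaluated at $\mathbf y_r$, then
$$I(\mathbf x;\mathbf y_s)=\frac12\int_0^s\mathbb E\|\mathbf x-\mathbf x_r^*\|^2dr,\qquad D_{KL}(q_s\|q'_s)=\frac12\int_0^s\mathbb E\|\mathbf x_r^*-\mathbf x_r'\|^2dr.\tag{1}$$
In particular, $J(s):=D_{KL}(q_s\|\gamma_s)=\frac12\int_0^s\mathbb E\|\mathbf x^*_r\|^2dr$.

### 2.2 Generative models

A *diffusion model* is specified by a denoiser $\hat{\mathbf x}(\mathbf y;s)$. It generates by solving $d\mathbf y_s=\hat{\mathbf x}(\mathbf y_s;s)\,ds+d\mathbf B_s$.

A *likelihood-based model* is a measurable function $p(\mathbf y;s,\omega)\ge0$, where $\omega$ is an independent random seed, such that
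$$\mathbb E_\omega\int p(\mathbf y;s,\omega)\,d\mathbf y\le1\quad\text{for every }s.$$
This includes flows and autoregressive models conditioned on the noise level. It also includes VAEs: if $\omega$ is the encoder noise and $p$ is the importance weight, then $\mathbb E_\omega\log p$ is the ELBO. We only evaluate $p$, and never sample from it or differentiate it.

## 3 Objectives

### 3.1 The weighted loss and the noise-augmented likelihood

A *monotonic weighting* is a positive, nonincreasing $C^1$ function $w$ on $[s_0,S]$, normalized so that $w(s_0)=1$. It defines a probability distribution over noise levels,
$$p_w(ds)=-w'(s)\,ds+w(S)\,\delta_S(ds).$$
The noise-augmented objective of a model $p$ is $\mathbb E_{s\sim p_w}\mathbb E[-\log p(\mathbf y_s;s,\omega)]$. Its *excess* over the optimum is
$$\mathcal E(p)=\mathbb E_{s\sim p_w}K(s),\qquad K(s)=\mathbb E\log\frac{q_s(\mathbf y_s)}{p(\mathbf y_s;s,\omega)}\ge0.$$

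The weighted diffusion loss is $\frac12\int w(s)\,\mathbb E\|\mathbf x-\hat{\mathbf x}(\mathbf y_s;s)\|^2ds$ (Kingma et al., 2021). Its excess over the optimum is
$$\mathcal D(\hat{\mathbf x})=\frac12\int_{s_0}^Sw(s)\,\mathbb E\|\hat{\mathbf x}(\mathbf y_s;s)-\mathbf x^*_s\|^2ds.$$

These two quantities measure the same thing. By the theorem of Kingma and Gao (2023), a diffusion model scored by its ELBO has noise-augmented excess $\mathcal D+D_{KL}(q_{s_0}\|\text{prior})$. The second term does not involve the denoiser. It is at most $s_0d/2$ for the prior $\gamma_{s_0}$, and zero when $s_0=0$.

### 3.2 Strictly monotonic weightings

We call $w$ *strictly monotonic* if $w'<0$ on $[s_0,S]$. There are then constants $\kappa>0$, $\sigma\ge0$ and $W$, with $s_0+\sigma>0$, such that
$$-(s+\sigma)\,w'(s)\ge\kappa\,w(s),\qquad (s+\sigma)\,w(s)\le W.\tag{2}$$

| Weighting | $w(s)$ | $\sigma$ | $\kappa$ | $W$ |
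|---|---|---|---|---|
| $\mathrm{sigmoid}(-\lambda+k)$, with $s_0=0$ | $e^k/(s+e^k)$ | $e^k$ | $1$ | $e^k$ |
| $\mathbf v$-prediction (cosine) and flow matching, with $s_0>0$ | $\sqrt{s_0/s}$ | $0$ | $1/2$ | $\sqrt{s_0S}$ |

The plain ELBO, $w=1$, is monotonic but not strictly so.

## 4 Every likelihood-based model yields a diffusion model

We count arithmetic operations, Gaussian samples and evaluations of $p$ at unit cost. Let $\ell=\log(2d(1+S))$.

> **Theorem 1.** Let $w$ satisfy (2), and let $0<\eta\le1/100$. There is a randomized denoiser with black-box access to $p$ such that, for every data distribution and every likelihood-based model $p$,
> $$\mathcal D(\hat{\mathbf x})\le C\left(\eta Wd+\frac{\mathcal E(p)+\ell}{\kappa\eta}\right).$$
> Its cost is polynomial in $d$, $S$, $1/\eta$ and $\log\frac{S+\sigma}{s_0+\sigma}$. In particular, for a fixed strictly monotonic weighting one obtains a denoiser of polynomial cost with
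> $$\frac{\mathcal D(\hat{\mathbf x})}{d}\le C_w\sqrt{\frac{\mathcal E(p)+\log 2d}{d}}.\tag{3}$$

For (3), take $\eta=\sqrt{(\mathcal E+\ell)/d}$. If this exceeds $1/100$, the zero denoiser suffices, since its excess is at most $Sd/2$. The excess is averaged over the denoiser's random seed, so some fixed seed does at least as well.

The logarithm can be removed with training data, which makes the result useful at high accuracy too.

**Corollary.** Given $n-1$ independent training examples, there is a denoiser of cost $\mathrm{poly}(n,d)$ whose expected excess is at most $C_w\sqrt{d\,(\mathcal E(p)+n^{-1}\log 2nd)}$.

*Proof.* Apply (3) to $q^{\otimes n}$ and the product model, which has excess $n\mathcal E(p)$. Put the input in a uniformly random slot, fill the other slots with noised training examples, and return the output in that slot. This divides the excess by $n$. ∎

The proof of Theorem 1 has three parts: a way to estimate a mean from one sample, an update that uses it to track $\mathbf x_s^*$, and a sum over noise levels. We may assume $\mathcal E(p)<\infty$.

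### 4.1 Estimating a mean from one sample

Let $\gamma$ be the standard Gaussian on a Euclidean space. Let
$$T_\tau f(\boldsymbol\zeta)=\mathbb E_{\mathbf g\sim\gamma}f\big(e^{-\tau}\boldsymbol\zeta+\sqrt{1-e^{-2\tau}}\,\mathbf g\big)$$
be the Ornstein–Uhlenbeck semigroup, with generator $\mathsf L$. Given a bounded measurable $\phi$, define
$$V=\mathbb E_\tau\,T_{\tau+\tau_0}\phi,\tag{4}$$
where $\tau_0>0$ and $\tau$ is exponentially distributed with mean $\theta\le1$. Starting from one sample $\boldsymbol\zeta_0\sim\nu$, run Langevin dynamics for unit time and record the total force:
$$d\boldsymbol\zeta_t=(\nabla V(\boldsymbol\zeta_t)-\boldsymbol\zeta_t)\,dt+\sqrt2\,d\mathbf B'_t,\qquad\mathbf b=\int_0^1\nabla V(\boldsymbol\zeta_t)\,dt.\tag{5}$$

**Lemma 1.** Let $Z=\mathbb E_\gamma e^\phi$, and suppose that $\Delta:=D_{KL}(\nu\|\gamma)-\mathbb E_\nu V+\log Z$ is finite. Then
$$\|\mathbb E\mathbf b-\mathbb E\boldsymbol\zeta_0\|^2\le4\Delta,\qquad\mathbb E\|\mathbf b\|^2\le3\Delta/\theta.$$

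In our application the sample $\boldsymbol\zeta_0$ has total variance of order $d$. The lemma replaces it by a vector with nearly the same mean and a variance that has no explicit dependence on $d$. The dynamics are not assumed to mix.

*Proof.* Put $\tilde\phi=T_{\tau_0}\phi$. Both $\tilde\phi$ and $V$ are smooth with bounded derivatives. By Jensen's inequality, $\mathbb E_\gamma e^{\tilde\phi}\le Z$ and $\mathbb E_\gamma e^V\le Z$. Define the free energy
$$F(\mu)=D_{KL}(\mu\|\gamma)-\mathbb E_\mu V+\log Z.$$
The Donsker–Varadhan inequality, $\mathbb E_\mu f\le D_{KL}(\mu\|\gamma)+\log\mathbb E_\gamma e^f$, applied to $f=V$ gives $F\ge0$.

Because $\tau$ is exponential, integration by parts in $\tau$ gives $V-\theta\mathsf LV=\tilde\phi$. Applying the same inequality to $f=\tilde\phi$ therefore gives, for every $\mu$,
$$-\theta\,\mathbb E_\mu\mathsf LV=\mathbb E_\mu[\tilde\phi-V]\le F(\mu).\tag{6}$$

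Let $\mu_t$ be the law of $\boldsymbol\zeta_t$, and let $\mathbf j_t=\nabla V-\nabla\log(d\mu_t/d\gamma)$. The Fokker–Planck equation satisfies the standard identities (Ambrosio et al., 2008, Chapter 11)
$$F(\mu_t)+\int_0^t\mathbb E_{\mu_r}\|\mathbf j_r\|^2dr=\Delta,\qquad\mathbb E_{\mu_t}f-\mathbb E_\nu f=\int_0^t\mathbb E_{\mu_r}\langle\nabla f,\mathbf j_r\rangle\,dr,\tag{7}$$
where $f$ is any smooth function with bounded first and second derivatives. Taking $f$ linear gives $\|\mathbb E\boldsymbol\zeta_t-\mathbb E\boldsymbol\zeta_0\|\le\sqrt\Delta$ for $t\le1$. By (5),
$$\mathbb E\mathbf b=\mathbb E\boldsymbol\zeta_1-\mathbb E\boldsymbol\zeta_0+\int_0^1\mathbb E\boldsymbol\zeta_t\,dt,$$
and the first claim follows.

Let $\Gamma=\int_0^1\mathbb E_{\mu_t}\|\nabla V\|^2dt$. By Itô's formula, then (7) with $f=V$, then (6),
$$\Gamma=\mathbb E_{\mu_1}V-\mathbb E_\nu V-\int_0^1\mathbb E_{\mu_t}\mathsf LV\,dt\le\sqrt{\Gamma\Delta}+\Delta/\theta.$$
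Hence $\mathbb E\|\mathbf b\|^2\le\Gamma\le\Delta+2\Delta/\theta\le3\Delta/\theta$. ∎

Appendix A.1 simulates (5) using only evaluations of $\phi$. Its output $\hat{\mathbf b}$ satisfies
$$\|\mathbb E\hat{\mathbf b}-\mathbb E\boldsymbol\zeta_0\|^2\le5\Delta+5,\qquad\mathbb E\|\hat{\mathbf b}\|^2\le3\Delta/\theta+1.\tag{8}$$

### 4.2 From one noise level to the next

Fix
$$R=Sd+1,\qquad N=\lceil4R^3\rceil,\qquad\tau_0=N^{-1/2},\qquad\theta=1/20.$$
Let $M_r(\mathbf y)$ be the ratio $p(\mathbf y;r,\omega)/\gamma_r(\mathbf y)$, clipped to $[e^{-R},e^R]$.

Suppose that $\mathbf m$ is an estimate of $\mathbf x_s^*$, computed from the path up to level $s$ and independent randomness. For $s+h\le S$, the normalized increment is
$$\boldsymbol\xi=(\mathbf y_{s+h}-\mathbf y_s)/\sqrt h=\sqrt h\,\mathbf x+\mathbf g,\qquad\mathbf g\sim\mathcal N(0,\mathbf I).$$
Its conditional mean is $\sqrt h\,\mathbf x_s^*$, so it is a noisy sample of what we want to estimate.

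Two observations let us apply Lemma 1 with a small $\Delta$. First, Ornstein–Uhlenbeck smoothing of $\boldsymbol\xi$ gives the normalized increment over a *shorter* interval. The model at the levels between $s$ and $s+h$ therefore describes every smoothed version of $\boldsymbol\xi$ that appears in (4). This is where noise augmentation is used. Second, the smoothing costs about $\theta$ times the squared norm of the mean. If we project out the direction of $\mathbf m$, this cost is bounded in terms of the current error.

The update is as follows.

1. Let $\mathbf v=\mathbf m/\|\mathbf m\|$, or a fixed unit vector if $\mathbf m=0$. Write $\boldsymbol\xi=\boldsymbol\zeta+a\mathbf v$ with $\boldsymbol\zeta\perp\mathbf v$.
2. Draw $U\sim\mathcal U(0,1)$, $g'\sim\mathcal N(0,1)$ and a seed $\omega$. For $i=1,\dots,N$, put $u_i=(i-U)/N$ and $a_i=\sqrt{u_i}\,a+\sqrt{1-u_i}\,g'$.
3. For $\mathbf z\in\mathbf v^\perp$, define
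$$\phi(\mathbf z)=\log\sum_{i=1}^Ne^{-a_i^2/2}\,M_{s+hu_i}\big(\mathbf y_s+\sqrt{hu_i}\,(\mathbf z+a_i\mathbf v)\big).\tag{9}$$
4. Simulate (5) in $\mathbf v^\perp$ from $\boldsymbol\zeta_0=\boldsymbol\zeta$, and return
$$\mathbf m'=\frac{11}{12}\,\mathbf m+\frac1{12}\cdot\frac{\hat{\mathbf b}+a\mathbf v}{\sqrt h}.$$

Write
$$\mathrm{err}=\mathbb E\|\mathbf m-\mathbf x^*_s\|^2,\qquad D=\mathbb E\|\mathbf x^*_{s+h}-\mathbf x^*_s\|^2,\qquad\bar K=\frac1h\int_s^{s+h}K(r)\,dr.$$
Appendices A.2–A.4 show that the update contracts the error:
$$\boxed{\ \mathbb E\|\mathbf m'-\mathbf x^*_{s+h}\|^2\le\frac{46}{47}\,\mathrm{err}+C\Big(D+\frac{\bar K+\ell}{h}\Big).\ }\tag{10}$$

### 4.3 Summing over noise levels

Put $h_j=\eta(s_j+\sigma)$ and $s_{j+1}=s_j+h_j$, and let $n$ satisfy $s_n<S\le s_{n+1}$.

On input $(\mathbf y_s,s)$ with $s\in(s_j,s_{j+1}]$, the denoiser samples $\mathbf y_{s_0},\dots,\mathbf y_{s_j}$ from the Brownian bridge. It starts at $\mathbf m_0=0$, applies the update $j$ times, and returns $\mathbf m_j$. The sampled path has the correct joint law with $\mathbf x$, and the cost is as stated in the theorem.

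Define $\mathrm{err}_j$, $D_j$ and $\bar K_j$ for the $j$th interval, truncating the last interval at $S$. Since $\mathbf x^*$ is a martingale, $\sum_jD_j\le d$. With $c_j=w(s_j)h_j$, the martingale property also gives
$$2\mathcal D\le\sum_{j\le n}c_j(\mathrm{err}_j+D_j).$$
We have $c_j\le\eta W$ and $c_{j+1}\le(1+\eta)c_j$. For $j<n$ and $r\in[s_j,s_{j+1}]$, condition (2) gives
$$-w'(r)\ge\frac{\kappa\,w(s_{j+1})}{s_{j+1}+\sigma}=\frac{\kappa\eta}{(1+\eta)^2}\cdot\frac{c_{j+1}}{h_j^2}.$$
Multiplying by $K(r)+\ell$ and integrating, we get
$$\sum_{j<n}c_{j+1}\frac{\bar K_j+\ell}{h_j}\le\frac{2(\mathcal E+\ell)}{\kappa\eta}.$$
Now multiply (10) by $c_{j+1}$ and sum over $j<n$. Since $\mathrm{err}_0\le d$ and $1.01\cdot\frac{46}{47}<0.99$,
$$\sum_jc_j\,\mathrm{err}_j\le0.99\sum_jc_j\,\mathrm{err}_j+C\Big(\eta Wd+\frac{\mathcal E+\ell}{\kappa\eta}\Big).$$
Rearranging proves Theorem 1. ∎

## 5 Separations

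In this section $s_0=0$, the weighting is fixed, and $d\to\infty$. *Efficient* means computable by polynomial-size circuits. Real numbers are represented with polynomially many bits, and we suppress the negligible rounding errors. We assume that there are one-way functions secure against polynomial-size circuits. The proofs are in Appendix B.

An *autoregressive model* repeatedly selects an unread coordinate and gives a conditional density for it. The selection may depend on $s$, on the seed, and on all values read so far. This covers fixed, random and adaptive orders. The model is efficient if the selection and the conditional log-densities are.

### 5.1 The square root and the condition on the weighting

Let $I_\pm(s)$ be the mutual information between a uniform sign and its observation at level $s$. By (1), $0<I_\pm'\le1/2$.

> **Theorem 2.** Let $w$ be monotonic, and let $0<s_1<s_2<s_3\le S$. There are data distributions on which an efficient autoregressive model has
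> $$\mathcal E\le\big(w(s_1)-w(s_3)\big)\big(I_\pm(s_3)-I_\pm(s_1)\big)\,d+o(d),$$
> while every efficient denoiser has
> $$\mathcal D\ge w(s_2)\big(I_\pm(s_2)-I_\pm(s_1)\big)\,d-o(d).$$

With $s_2=s_1+\delta$ and $s_3=s_1+2\delta$, we get $\mathcal E/d=O(\delta^2)$ and $\mathcal D/d=\Omega(\delta)$. So the square root in (3) is optimal up to a constant, even for methods that are not black-box.

If $w$ is constant on an interval, we can place $s_1,s_2,s_3$ inside it. Then $\mathcal E=o(d)$ while $\mathcal D=\Omega(d)$, and universality fails. This applies to the plain ELBO.

### 5.2 Autoregressive models are not universal

> **Theorem 3.** There is an absolute constant $S_0$ such that the following holds for every monotonic weighting with $S\ge S_0$. Along an infinite sequence of dimensions, there are data distributions on $[-1,1]^d$ on which an efficient denoiser has $\mathcal D=o(d)$, while every efficient autoregressive model has $\mathcal E\ge w(S_0)\,d$ for all large $d$.

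## 6 Conclusion and Discussion

Say that a model family *fits* a sequence of data distributions if it contains efficient models with excess $o(d)$. Under a strictly monotonic weighting, diffusion models fit everything that any likelihood-based family fits. Assuming one-way functions, autoregressive models fit strictly less. Under the plain ELBO, Theorems 2 and 3 show that the two families are incomparable. The weighting therefore determines how the families rank.

Theorem 1 also extends hardness results. If every efficient denoiser has excess at least $\delta d$, then every efficient likelihood-based model has noise-augmented excess $\Omega(\delta^2d)-O(\log d)$. A change of architecture cannot avoid a computational gap of this size in denoising.

It remains open how small the overhead of the conversion can be, and whether the update of Section 4.2 is useful as a distillation method.

## A Main proof

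### A.1 Simulating the dynamics

The function (9) has oscillation $\sup\phi-\inf\phi\le2R$. Conditionally on everything that determines $\phi$, the starting point satisfies $\mathbb E\|\boldsymbol\zeta_0\|^2\le(1+S)d$.

With $\rho=e^{-\tau-\tau_0}$, Gaussian integration by parts gives
$$\nabla V(\mathbf z)=\mathbb E\Big[\frac{\rho}{\sqrt{1-\rho^2}}\Big(\phi\big(\rho\mathbf z+\sqrt{1-\rho^2}\,\mathbf g\big)-\phi(0)\Big)\,\mathbf g\Big].$$
Since $\rho^2/(1-\rho^2)\le1/(2\tau_0)$, the integrand has second moment at most $2R^2d/\tau_0$. The same formula gives $\|\nabla V\|\le G:=2R/\sqrt{\tau_0}$, and a second differentiation gives $\|\nabla^2V\|_{\rm op}\le2R/\tau_0$.

Split $[0,1]$ into $k$ equal steps. At the start of each step, average $k$ samples of the integrand and project the average onto the ball of radius $G$. Hold this force $\mathbf f_t$ fixed during the step, and solve the linear equation
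$$d\hat{\boldsymbol\zeta}_t=(\mathbf f_t-\hat{\boldsymbol\zeta}_t)\,dt+\sqrt2\,d\mathbf B'_t$$
exactly. Output $\hat{\mathbf b}=\int_0^1\mathbf f_t\,dt$.

The mean squared displacement within a step is $O((G^2+(1+S)d)/k)$. Therefore
$$\delta:=\int_0^1\mathbb E\|\mathbf f_t-\nabla V(\hat{\boldsymbol\zeta}_t)\|^2dt\le\mathrm{poly}(d,S)/k.$$
By Girsanov's theorem and Pinsker's inequality, the laws of the paths $\hat{\boldsymbol\zeta}$ and $\boldsymbol\zeta$ are within $\sqrt\delta$ in total variation. So there is a coupling with $\mathbb E\|\hat{\mathbf b}-\mathbf b\|\le(1+2G)\sqrt\delta$.

Both vectors have norm at most $G$. For a polynomially large $k$, their means and their second moments therefore differ by at most $1$. Lemma 1 and the inequality $(2\sqrt\Delta+1)^2\le5\Delta+5$ give (8).

### A.2 Clipping the model

Let
$$\Lambda_r(\mathbf y)=q_r(\mathbf y)/\gamma_r(\mathbf y)=\mathbb E_{\mathbf x}e^{\langle\mathbf x,\mathbf y\rangle-r\|\mathbf x\|^2/2},$$
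with $\Lambda_0(0)=1$. We claim that
$$\mathbb E_\omega\mathbb E_{\gamma_r}M_r\le2,\qquad\mathbb E\log M_r(\mathbf y_r)\ge J(r)-K(r)-2.\tag{11}$$

Let $P=p/\gamma_r$ be the unclipped ratio. The first bound follows from $M_r\le P+1$.

For the second, note that $\log M_r\ge\log P-(\log P-R)_+$ and $\mathbb E\log P(\mathbf y_r)=J(r)-K(r)$. For independent $\mathbf x,\mathbf x'\sim q$ we have $\mathbb E_{\gamma_r}\Lambda_r^2=\mathbb Ee^{r\langle\mathbf x,\mathbf x'\rangle}\le e^{rd}$. Using $t_+\le2e^{t/2}$ and Cauchy–Schwarz,
$$\mathbb E(\log P(\mathbf y_r)-R)_+\le2e^{-R/2}\,\mathbb E_\omega\mathbb E_{\gamma_r}\big[\Lambda_r\sqrt P\big]\le2e^{(rd-R)/2}\le2.$$

### A.3 The free energy of one update

Let $\mathcal G$ be generated by the path up to level $s$ and the randomness of earlier updates. Then $\mathbb E[\mathbf x\mid\mathcal G]=\mathbf x_s^*$, and $\mathbf g$ is independent of $(\mathbf x,\mathcal G)$.

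Let $\mathcal H$ be generated by $\mathcal G$ and $(a,U,g',\omega)$. It determines $\phi$. We apply Lemma 1 conditionally on $\mathcal H$, with $\nu$ the conditional law of $\boldsymbol\zeta$. Writing $\Pi$ for the projection onto $\mathbf v^\perp$, we have
$$\boldsymbol\zeta\mid(\mathbf x,\mathcal H)\ \sim\ \mathcal N(\sqrt h\,\Pi\mathbf x,\ \Pi).\tag{12}$$

Put $A=\mathbb E\langle\mathbf v,\mathbf x_s^*\rangle^2$. The quantity $a/\sqrt h$ estimates $\langle\mathbf v,\mathbf x\rangle$ with mean squared error $1/h$, and the posterior mean $\langle\mathbf v,\mathbf x^*_{s+h}\rangle$ does at least as well. Hence
$$\mathbb E\langle\mathbf v,\mathbf x\rangle^2-A=\mathbb E\langle\mathbf v,\mathbf x-\mathbf x_s^*\rangle^2\le D+1/h.\tag{13}$$
We now bound the three terms of $\Delta$ in expectation.

**The relative entropy.** Given $\mathcal G$, the density of $\boldsymbol\xi$ with respect to $\mathcal N(0,\mathbf I)$ is $\Lambda_{s+h}(\mathbf y_s+\sqrt h\boldsymbol\xi)/\Lambda_s(\mathbf y_s)$. Its expected relative entropy is therefore $J(s+h)-J(s)$.

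The coordinate $a$ has conditional mean $\sqrt h\langle\mathbf v,\mathbf x_s^*\rangle$. Its relative entropy to $\mathcal N(0,1)$ is at least half the square of that mean. By the chain rule,
$$\mathbb ED_{KL}(\nu\|\gamma)\le J(s+h)-J(s)-hA/2.\tag{14}$$

**The normalizer.** Given $(\mathcal G,U,\omega)$, each $a_i$ is $\sqrt{hu_i}\langle\mathbf v,\mathbf x\rangle$ plus an independent standard normal. Its density is thus at most $(2\pi)^{-1/2}$. This bound and the factor $e^{-a_i^2/2}$ in (9) together form a standard normal density along $\mathbf v$, so
$$\mathbb E[Z\mid\mathcal G,U,\omega]\le\sum_{i=1}^N\mathbb E_{\mathbf z\sim\mathcal N(0,\mathbf I)}M_{s+hu_i}\big(\mathbf y_s+\sqrt{hu_i}\,\mathbf z\big).$$
Dividing by $\Lambda_s(\mathbf y_s)$ changes the law of $\mathbf y_s$ from $q_s$ to $\gamma_s$. By (11), $\mathbb E[Z/\Lambda_s(\mathbf y_s)]\le2N$. Jensen's inequality gives
$$\mathbb E\log Z\le J(s)+\log2N.\tag{15}$$

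**The potential.** The variable $u=e^{-2\tau}$ has density $10u^9$ on $(0,1)$. Let $i=\lceil Nu\rceil$ and $\tilde u=u_i$. Given $i$, the variable $\tilde u$ is uniform on the $i$th grid cell. So $\tilde u$ has density at most $10$, and its mean $\bar u$ satisfies $1-\bar u\le1/10+1/N$.

We have $\mathbb EV(\boldsymbol\zeta)=\mathbb E\phi(\mathbf z)$, where by (12) the point $\mathbf z$ has law $\mathcal N(\rho\sqrt h\,\Pi\mathbf x,\Pi)$ given $(\mathbf x,\mathcal H,\tau)$. Replace $\rho$ by $\sqrt{\tilde u}$. Since $|\rho-\sqrt{\tilde u}|\le2N^{-1/2}$, this changes the conditional law by at most $\sqrt{hd/N}$ in total variation. It therefore changes the expectation by at most $2R\sqrt{hd/N}\le1$.

After the replacement, keep only term $i$ of (9). Its argument is
$$\mathbf y_s+h\tilde u\,\mathbf x+\sqrt{h\tilde u}\,\tilde{\mathbf g},$$
where $\tilde{\mathbf g}\sim\mathcal N(0,\mathbf I)$ is independent of $(\mathbf x,\mathcal G,\tilde u,\omega)$. Given $(\tilde u,\omega)$, this argument has law exactly $q_{s+h\tilde u}$, so (11) applies.

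Moreover $\mathbb EK(s+h\tilde u)\le10\bar K$, and (13) gives
$$\mathbb Ea_i^2=1+h\bar u\,\mathbb E\langle\mathbf v,\mathbf x\rangle^2\le2+h\bar uA+hD.$$
Therefore
$$\mathbb EV(\boldsymbol\zeta)\ge\mathbb EJ(s+h\tilde u)-10\bar K-h\bar uA/2-hD/2-4.\tag{16}$$

**Combining the terms.** By the integral formula for $J$,
$$J(s+h)-\mathbb EJ(s+h\tilde u)\le\tfrac12h(1-\bar u)\big(\mathbb E\|\mathbf x_s^*\|^2+D\big).$$
Also $\mathbb E\|\mathbf x_s^*\|^2-A=\mathbb E\|\Pi\mathbf x_s^*\|^2\le\min(\mathrm{err},d)$, because $\Pi\mathbf m=0$. Adding (14) and (15), subtracting (16), and using $hd\le N$, we obtain
$$\mathbb E\Delta\le\frac h{20}\,\mathrm{err}+hD+10\bar K+C\ell.\tag{17}$$

### A.4 Contraction of the error

Let $\tilde{\mathbf x}=(\hat{\mathbf b}+a\mathbf v)/\sqrt h$. Since $\mathbb E[\boldsymbol\xi\mid\mathcal G]=\sqrt h\,\mathbf x^*_s$, the conditional bias of $\tilde{\mathbf x}$ is $\mathbb E[\hat{\mathbf b}-\boldsymbol\zeta\mid\mathcal G]/\sqrt h$. By (8) and Jensen's inequality,
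$$\mathbb E\big\|\mathbb E[\tilde{\mathbf x}\mid\mathcal G]-\mathbf x_s^*\big\|^2\le(5\,\mathbb E\Delta+5)/h.$$
By (13), $\mathbb E\operatorname{Var}(a\mid\mathcal G)\le2+hD$. Since $\hat{\mathbf b}\perp\mathbf v$, (8) also gives
$$\mathbb E\big\|\tilde{\mathbf x}-\mathbb E[\tilde{\mathbf x}\mid\mathcal G]\big\|^2\le(60\,\mathbb E\Delta+3+hD)/h.$$

Decompose the error of $\mathbf m'$ into conditional bias and variance, and apply convexity to the bias:
$$\mathbb E\|\mathbf m'-\mathbf x_s^*\|^2\le\frac{11}{12}\,\mathrm{err}+\frac{5\,\mathbb E\Delta+5}{12h}+\frac{60\,\mathbb E\Delta+3+hD}{144h}.$$
The total coefficient of $\mathbb E\Delta/h$ is $5/6$. By (17), the right side is at most
$$\frac{23}{24}\,\mathrm{err}+C\Big(D+\frac{\bar K+\ell}h\Big).$$
Finally,
$$\mathbb E\|\mathbf m'-\mathbf x^*_{s+h}\|^2\le\frac{48}{47}\,\mathbb E\|\mathbf m'-\mathbf x^*_s\|^2+48D,$$
which gives (10). ∎

## B Proofs of the separations

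### B.1 Pseudorandom codebooks

One-way functions give a generator $\mathsf G$ that stretches an $n$-bit key $\mathbf k$ to any polynomial length, with output indistinguishable from uniform by efficient tests (Håstad et al., 1999). We read its output as a list of codebooks, one for each block of coordinates.

Adding a fixed *mask* to the output modulo two preserves this property. Under a uniformly random mask, the codebooks are truly random for each key. So for any one nonnegative function of the codebooks, we can fix a mask for which its mean over $\mathbf k$ is at most its mean over truly random codebooks.

We also use the soft covering bound (see Hayashi, 2006). Draw $m$ words independently from a distribution $P$, and let $\hat P$ be their empirical distribution. Write $q_s(\mathbf y|\mathbf x)$ for the noise kernel. Then
$$\mathbb ED_{KL}(\hat P_s\|P_s)\le\mathbb E\log(1+e^\iota/m),\qquad\iota=\log\frac{q_s(\mathbf y_s|\mathbf x)}{P_s(\mathbf y_s)},\quad\mathbf x\sim P.\tag{18}$$
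To see this, assume by symmetry that $\mathbf y_s$ comes from the first word. Then apply Jensen's inequality to the other words, whose likelihood ratios have mean one.

### B.2 Proof of Theorem 2

**Locking a key.** We first encode an $n$-bit key so that it is hidden at levels $s\le s_2$ and efficiently recoverable at levels $s\ge s_3$.

The Gaussian wiretap theorem (Leung-Yan-Cheong and Hellman, 1978) gives randomized codes with finite codebooks and positive rate, whose error probability at $s_3$ and leaked information per symbol at $s_2$ both tend to zero. The message bits are independent, so the information leaked about some single bit tends to zero. Fix a long enough code and randomize all other bits. This gives a constant-length encoding of one bit such that:

- at level $s_2$, the two output laws are within $1/8$ in total variation;
- at level $s_3$, a randomized test errs with probability $1/8$ on either input.

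We amplify as in Sahai and Vadhan (2003). Write each key bit as the parity of $j=\lceil2\log_2n\rceil$ otherwise uniform bits, and encode these separately. The total variation falls to at most $8^{-j}$, and the decoded parity has correlation $(3/4)^j$ with the key bit. Repeat this independently $4^j$ times. The total variation is then at most $2^{-j}$, and a majority vote errs with probability at most $\exp(-(9/4)^j/2)$.

Take $n=\lceil d^{1/6}\rceil$. The encoded key, which we call the *lock*, has length, squared norm and entropy $O(n^5\log n)=o(d)$. At $s\le s_2$, its output laws for any two keys are within $1/n$. At $s\ge s_3$, we add noise to reach level $s_3$ and recover the key with probability $1-o(1)$.

**The data.** Let $b=\lceil\log d\rceil$ and $m=\lceil e^{bI_\pm(s_1)}\rceil$. Draw a uniform key $\mathbf k$. The vector $\mathbf x$ consists of the lock, a *payload* of $d'=d-o(d)$ signs, and enough zeros to ensure $\|\mathbf x\|^2\le d$.

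Each length-$b$ block of the payload is drawn independently from its own codebook of $m$ words in $\{\pm1\}^b$, specified by $\mathsf G(\mathbf k)$. Thus $H(\mathbf x)\le dI_\pm(s_1)+o(d)$.

**The autoregressive model.** Read the non-payload coordinates first, and model each by $\mathcal N(0,s)$. By convexity we may bound $K(s)$ conditionally on the key and the lock. These coordinates then cost $o(d)$.

For $s\ge s_3$, decode the key and use the exact conditionals of the payload. These are sums over polynomially many codewords. The cost is zero when decoding succeeds and at most $2sd$ otherwise, so $K(s)=o(d)$.

For $s<s_3$, model the payload as noisy independent uniform signs. In (18), $\iota$ is a sum of $b$ independent terms with mean $I_\pm(s)$ and bounded variance. A truly random codebook therefore costs at most
$$\log2+\mathbb E(\iota-\log m)_+\le b\big(I_\pm(s)-I_\pm(s_1)\big)_++O(\sqrt b)$$
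in expectation. Sum over blocks, integrate against $p_w$, and fix a mask as in B.1. This proves the bound on $\mathcal E$.

**The lower bound.** Take an efficient denoiser. Clipping its payload outputs to $[-1,1]$ only lowers its error. Consider its squared error on the payload, divided by $4d$, at a uniformly random level in $[0,s_2]$. This is an efficient statistic with values in $[0,1]$.

Replacing the key in the lock by an independent key changes the mean of this statistic by $o(1)$. Then replacing $\mathsf G(\mathbf k)$ by truly random codebooks changes it by $o(1)$ again. The payload now consists of independent uniform signs, independent of the lock. By (1), on the original data we must have
$$\frac12\int_0^{s_2}\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2ds\ge dI_\pm(s_2)-o(d).$$
For the optimal denoiser this integral equals $I(\mathbf x;\mathbf y_{s_2})\le H(\mathbf x)$. Subtracting, and using $w\ge w(s_2)$ on $[0,s_2]$, proves the bound on $\mathcal D$. ∎

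### B.3 Proof of Theorem 3

Here the key is spread over the signs of all coordinates. It survives moderate noise, but cannot be found from any twentieth of the coordinates.

**The signs.** Let $b$ be large and even, $d=b\,2^{b/2}$, $n=\lceil\sqrt d\rceil$ and $t=\lfloor d/20\rfloor$.

By the Gilbert–Varshamov bound there is a binary linear *inner code* of length $b$, dimension $b/2$ and distance at least $b/10$. Following Forney (1966), concatenate it with a Reed–Solomon code over $\mathbb F_{2^{b/2}}$ of length $d/b$ that has $\lceil d/b^2\rceil$ parity symbols. The resulting binary linear code $\mathcal C$ has dimension $d/2-o(d)$.

Suppose bits are flipped independently with probability at most $0.03$. Each inner block is then decoded wrongly with probability $e^{-\Omega(b)}$, and the outer code corrects a fraction $\Omega(1/b)$ of the blocks. So $\mathcal C$ is efficiently decodable with probability $1-o(1)$.

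We hide the key by coset coding (Ozarow and Wyner, 1984; Decatur et al., 1999). There is a linear map $\Phi:\mathcal C\to\mathbb F_2^n$ that, for every set of $t$ coordinates, is onto when restricted to the codewords vanishing on that set. Indeed, there are at most $2^{0.29d}$ such sets. Each subcode has dimension at least $0.44d$, so a random map fails on it with probability at most $2^{n-0.44d}$.

It follows that for uniform $\mathbf c\in\mathcal C$, the key $\mathbf k=\Phi\mathbf c$ is uniform and independent of any $t$ fixed coordinates of $\mathbf c$.

**The data.** Fix a power of two $Q$ with $\log(Q/2)\ge170$. Let $\mathcal A$ consist of $Q$ equally spaced points of $[1/2,1]$. Draw a uniform $\mathbf c\in\mathcal C$, and give $x_i$ the sign $(-1)^{c_i}$. Draw the magnitudes in each block independently from a codebook of $2^{6b}$ words in $\mathcal A^b$, specified by $\mathsf G(\Phi\mathbf c)$. Then $H(\mathbf x)\le7d\log2\le5d$.

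**The denoiser.** We use two auxiliary priors. In both, the blocks are independent and the signs of each block form a uniform inner codeword. Under $q^\circ$, the magnitudes are independent and uniform on $\mathcal A$. Under $q^{\mathbf k}$, they come from the codebooks $\mathsf G(\mathbf k)$. Each block has $e^{O(b)}=\mathrm{poly}(d)$ configurations, so both posterior means are efficient.

For $s\le16$, use the posterior mean of $q^\circ$. Magnitudes differ by at most $1/2$, so convexity gives $\mathbb Ee^\iota\le e^{16b/4}\le2^{6b}$ in (18) at $s=16$. Each block therefore costs at most $\log2$ on average. Condition on $\mathbf k$, apply the chain rule to $(\mathbf c,\mathbf y_{16})$, and fix a mask as in B.1. This gives
$$D_{KL}(q_{16}\|q^\circ_{16})\le(d/2-\dim\mathcal C+n)\log2+(d/b)\log2=o(d).$$
By (1), these levels contribute $o(d)$ to $\mathcal D$.

For $s>16$, each sign is flipped with probability at most $\Pr(\mathcal N(0,1)>2)<0.03$. Decode $\mathbf c$, compute $\mathbf k$, and use the posterior mean $\mathbf x_s^{\mathbf k}$ of $q^{\mathbf k}$. Decoding failures add $o(d)$ to the squared error, and knowing $\mathbf k$ can only lower the optimal error. Hence
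$$\mathbb E\|\hat{\mathbf x}-\mathbf x_s^*\|^2\le\mathbb E\big\|\mathbf x_s^{\mathbf k}-\mathbb E[\mathbf x\mid\mathbf y_s,\mathbf k]\big\|^2+o(d).$$
By (1) and data processing, half the integral of the first term on the right is at most
$$\mathbb E_{\mathbf k}D_{KL}\big(q(\cdot\mid\mathbf k)\,\|\,q^{\mathbf k}\big)=(d/2-\dim\mathcal C+n)\log2=o(d).$$
Thus $\mathcal D=o(d)$.

**The lower bound.** Choose $S_0\ge16$ so large that $\mathbb Ee^{-S_0(\alpha-\alpha')^2/8}\le2/Q$ for independent uniform $\alpha,\alpha'\in\mathcal A$. Fix an efficient autoregressive model and a level $s\in[S_0,S]$, which may depend on $d$.

Let $\mathcal T$ be the transcript of the model's first $t$ steps. Write $p_i$ for the conditional density it assigns to coordinate $i$, and put
$$X=\sum_{i\text{ read in }\mathcal T}\log\frac{q_s(y_i|x_i)}{p_i(y_i)}.$$
By data processing,
$$K(s)\ge\mathbb EX-I(\mathbf x;\mathcal T\mid\omega)\ge\mathbb EX-5d.\tag{19}$$

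The law of $X$ is unchanged if $\mathbf c$ is drawn independently of the key. To see this, fix the key, the magnitudes, the noise and the seed. The model is then a decision tree of depth $t$ in $\mathbf c$. The probability of each leaf involves only $t$ fixed coordinates, whose law does not depend on the key.

Having made this change, replace $\mathsf G(\mathbf k)$ by truly random codebooks. This changes $\Pr(X\le7d)$ by $o(1)$. The magnitudes are now independent and uniform on $\mathcal A$.

Condition on all signs and on the previous steps, and suppose the next step reads coordinate $i$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{\frac{p_i(y_i)}{q_s(y_i|x_i)}}\le\Big(\int\big(\mathbb E_{x_i}\sqrt{q_s(y|x_i)}\big)^2dy\Big)^{1/2}=\big(\mathbb Ee^{-s(\alpha-\alpha')^2/8}\big)^{1/2}\le\sqrt{2/Q}.$$
So $\mathbb Ee^{-X/2}\le(2/Q)^{t/2}\le e^{-4d}$, and $\Pr(X\le7d)\le e^{-d/2}$.

On the original data, it follows that $X>7d$ with probability $1-o(1)$. There we also have $\mathbb E(-X)_+\le\mathbb Ee^{-X}\le1$, so $\mathbb EX\ge7d-o(d)$. By (19), $K(s)\ge d$ throughout $[S_0,S]$ for large $d$. This interval has $p_w$-probability $w(S_0)$, which proves the theorem. ∎

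## C Limitations

Our results concern what is achievable in polynomial time, and the polynomial in Theorem 1 is large. Because of the square root, the theorem does not say that a diffusion model always attains a lower held-out loss than a competitor, and Theorem 2 shows that it may not. We do not show that gradient descent finds the denoiser we construct. The separations are asymptotic, depend on a cryptographic assumption, and use artificial data. The constant $S_0$ in Theorem 3 is very large.
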